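# Depth of Invariant Graph Networks for Spectral Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Wang (2022) showed that IGN-small, a subclass of Invariant Graph Networks (IGNs), approximates spectral GNNs arbitrarily well. Their construction needs depth proportional to the degree of the filter. In this paper, we determine how far that depth can be reduced.

We first find the exact depth at which a $k$-IGN can reproduce a polynomial filter. We then show that on graphons with degrees bounded below, the best error of a $2$-IGN with $T$ layers, over filters with $s$ bounded derivatives, has order $T^{-3s/2}$. Fixed polynomial filters only achieve $T^{-s}$.

On Lipschitz graphons, the best error is $T^{-3s}$ up to logarithms, while every Krylov method has error at least of order $T^{-5s/2}$. Pointwise nonlinearities therefore give a polynomial speedup on a linear problem. Lastly, for every order $k\ge3$, the optimal depth is logarithmic in the inverse error. All lower bounds for IGNs allow arbitrary width, weights and continuous activations.

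## 1 Introduction

Spectral graph neural networks (GNNs) are built from filters $X\mapsto h(L)X$, where $L$ is the normalized adjacency operator and $X$ is a node signal. Invariant Graph Networks (Maron et al., 2019) instead alternate equivariant linear maps on tensors with pointwise nonlinearities. In their study of convergence on graphons, Cai and Wang (2022) introduced the subclass IGN-small and proved that it approximates spectral GNNs.

Their proof applies $L$ once every few layers. For a filter with $s$ bounded derivatives, this gives error $T^{-s}$ at depth $T$, by polynomial approximation. But an IGN can also pool global statistics and propagate nonlinear functions of the signal. Our question is how much depth these abilities can save. The usual receptive-field argument gives no lower bound, since a single IGN layer already sees the whole graph.

**Contributions.** We answer the question for two classes of inputs. The *dense* class has bounded signals and degrees bounded below. The *Lipschitz* class adds the regularity assumptions of Cai and Wang. Table 1 gives the results for order 2.

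| Method with $T$ steps | Dense graphons | Lipschitz graphons |
|---|---|---|
| Fixed polynomial filter | $\Theta(T^{-s})$ | $\Theta(T^{-s})$ |
| Best Krylov method | $\Theta(T^{-3s/2})$ | $\Omega(T^{-5s/2})$ |
| **Best $2$-IGN** | $\Theta(T^{-3s/2})$ | $\Omega(T^{-3s})$ and $O(T^{-3s}\log^{2s}T)$ |

*Table 1. Worst-case $L_2$ error over filters with $s$ bounded derivatives.*

On dense graphons, the lower bound holds filter by filter: no $2$-IGN beats polynomial approximation of $h$ on an interval of length about $T^{-1/2}$. On Lipschitz graphons, the upper bound comes from a new estimate on how quickly colour refinement nearly stabilizes.

For $k\ge3$, we determine the optimal depth to leading order within a factor of two. For polynomial filters, we determine it exactly at every order. All our upper bounds use networks in IGN-small.

## 2 Related Work

One line of work concerns what graph networks can approximate on graphons. Grebík and Rocha (2022) describe colour refinement through invariant $\sigma$-algebras, a viewpoint we use in Section 6. Böker et al. (2023) prove universality of message passing relative to colour refinement. Herbst and Jegelka (2025) prove higher-order expressivity and universality results for a subclass of IGN-small. These results do not give a rate in the depth for spectral filters.

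Another line concerns depth. Loukas (2020) proves depth–width trade-offs for combinatorial tasks. Geisler et al. (2024), Najafgholizadeh and Afsharchi (2026), and Ravi (2026) study limits of filtering through polynomial approximation or hop locality. Our lower bounds cover nonlinear networks with global pooling and unlimited width. The multigraph expansion used in Section 4 is standard; compare Geerts and Reutter (2022).

Lastly, several ideas come from numerical linear algebra. Our dense upper bound implements the Lanczos method (Saad, 1992), which Susnjara et al. (2015) applied to graph filtering. Its acceleration under a Hilbert–Schmidt bound is in the spirit of Winther (1980). Building hard spectra from Chebyshev alternation goes back to Greenbaum (1979). The new step in our dense lower bound is to realize such a spectrum in a graphon on which nonlinearities are useless. For this we use the complex Riesz products of Salem and Zygmund (1947).

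## 3 Preliminaries

### 3.1 Notations

**Graphons.** For a symmetric Borel function $W:[0,1]^2\to[0,1]$, put
$$d(u)=\int W(u,v)\,dv,\qquad L(u,v)=\frac{W(u,v)}{\sqrt{d(u)d(v)}}.$$
We also write $L$ for the integral operator, whose spectrum lies in $[-1,1]$. Fix $c_{\min}\in(0,1/2]$ and $A_1,A_3>0$.

- The class $\mathcal D$ consists of pairs $(W,X)$ with $d\ge c_{\min}$ and $|X|\le1$. It includes, as step graphons, all $n$-node graphs of minimum degree at least $c_{\min}n$.
- The class $\mathcal S\subset\mathcal D$ also requires $W$ to be $A_1$-Lipschitz in each variable and $X$ to be $A_3$-Lipschitz.

These are assumptions AS5–AS6, and additionally AS1 and AS3, of Cai and Wang.

**Filters.** A filter is a continuous real function $h$. For an integer $s\ge1$, the class $\mathcal H^s$ contains the functions on $\mathbb R$ for which $h,\dots,h^{(s-1)}$ are bounded by 1 and $h^{(s-1)}$ is 1-Lipschitz. Write
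$$E_T(h;\tau)=\min_{\deg p\le T}\ \max_{|\lambda|\le\tau}|h(\lambda)-p(\lambda)|.$$

**Other conventions.** The symbol $\|\cdot\|$ denotes the $L_2$ norm or the operator norm. Sup norms of filters are taken on $[-1,1]$. Constants $c,C>0$ depend only on $s,c_{\min},A_1,A_3$. The classical facts (F1)–(F6) are stated in Appendix D.

### 3.2 Invariant Graph Network

A tensor of order $\ell$ is a bounded Borel map $[0,1]^\ell\to\mathbb R^q$, defined everywhere, including on diagonals. A basis operation acts in three steps:

1. Evaluate the tensor at a tuple of output variables and integration variables, with repetitions allowed.
2. Integrate out the integration variables.
3. Multiply by the indicator that specified output variables, if any, coincide.

A linear equivariant layer combines these operations, mixes channels, and adds constant multiples of such indicators. These are the continuous layers of Cai and Wang.

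**Definition 1.** A $k$-IGN of depth $T$ is a map
$$\Phi=\Lambda^{(T+1)}\circ\sigma_T\circ\Lambda^{(T)}\circ\cdots\circ\sigma_1\circ\Lambda^{(1)}$$
from $[W,\operatorname{Diag}(X)]$ to a node signal. The $\Lambda^{(t)}$ are linear equivariant layers between tensors of order at most $k$. Each $\sigma_t$ is a continuous map of channel vectors, applied pointwise.

Allowing general $\sigma_t$ strengthens the lower bounds and costs nothing in the upper bounds. By (F6), each $\sigma_t$ can be approximated uniformly on its bounded range by a ReLU network with one hidden layer. The affine parts of that network merge into the adjacent linear layers.

A network is in *IGN-small* if its continuous and discrete versions agree on step inputs with equal blocks. Our constructions read $X$ from the diagonal once. Otherwise they use only replication, averaging and pointwise maps, so they are in IGN-small.

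**Definition 2.** For a class of inputs $\mathcal C$, let
$$\operatorname{err}_{k,T}(h,\mathcal C)=\inf_\Phi\ \sup_{(W,X)\in\mathcal C}\|\Phi(W,X)-h(L)X\|,$$
where $\Phi$ ranges over $k$-IGNs of depth $T$. Write $\operatorname{err}_{k,T}(\mathcal H^s,\mathcal C)$ for the supremum over $h\in\mathcal H^s$.

**Remark 1.** Cai and Wang measure approximation in $L_\infty$, where our lower bounds hold a fortiori. Conversely, $\|Ly\|_\infty\le\|y\|/\sqrt{c_{\min}}$. One extra layer thus turns an $L_2$ bound for $g$ into an $L_\infty$ bound for $h(\lambda)=h(0)+\lambda g(\lambda)$.

## 4 Reach of $k$-IGN

We start with polynomial filters. For $k\ge2$, define the *reach*
$$R_k(T)=\sum_{t=1}^T(k-1)^t,$$
so that $R_2(T)=T$. Intuitively, a tensor of order $k$ can hold a chain of $k-1$ kernels, which the next layer composes.

**Proposition 1.** There is a $k$-IGN of depth $T$ that outputs $X,LX,\dots,L^{R_k(T)}X$, in separate channels, on all of $\mathcal D$.

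For the converse, view $[0,1)$ as a circle. Let $W(u,v)=\frac12+K(u-v)$ be a graphon, with $K$ even. Call $u$ *remote* if $X(u+x_1+\dots+x_j)=0$ whenever $0\le j\le R_k(T)$ and all $K(x_i)\ne0$.

**Proposition 2.** On such an input, a $k$-IGN of depth $T$ takes the same value at all remote points.

**Theorem 1 (Polynomial filters).** Let $h$ be a polynomial and $\mathcal C\in\{\mathcal D,\mathcal S\}$. Then $\operatorname{err}_{k,T}(h,\mathcal C)=0$ if and only if $\deg h\le R_k(T)$.

The proofs are in Appendix A. At order 2, depth linear in the degree is therefore unavoidable for arbitrarily small error. The next two sections show what changes when some error is allowed.

## 5 Depth on Dense Graphons

### 5.1 Negative Result

**Theorem 2.** For every filter $h$ and every $T\ge1$, there is an input $(W,X)\in\mathcal D$ on which every $2$-IGN of depth $T$ satisfies
$$\|\Phi(W,X)-h(L)X\|\ \ge\ E_T\Big(h;\frac1{5\sqrt{T+2}}\Big).$$
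The graphon is $\{0,1\}$-valued and has constant degree $1/2$.

In the construction, each node carries $T+2$ independent bits, and the signal is the first bit. The operator acts on the bits as a tridiagonal matrix. Each layer uncovers at most one further bit, whatever nonlinearity is used. See Appendix B.1.

### 5.2 Approximation by IGN-small

**Theorem 3.** Let $1\le m\le R_k(T)$. For every filter $h$ and every $g\in C^m[-1,1]$,
$$\operatorname{err}_{k,T+2}(h,\mathcal D)\le2\|h-g\|_\infty+(2c_{\min}m)^{-m/2}\,\frac{\|g^{(m)}\|_\infty}{m!}.$$

The network uses global pooling to choose a polynomial adapted to its input. Together, the two theorems give sharp rates for smoothness classes and for individual filters.

**Corollary 1.** As $T\to\infty$:

1. $\operatorname{err}_{2,T}(\mathcal H^s,\mathcal D)=\Theta(T^{-3s/2})$.
2. For $h(\lambda)=|\lambda|$, the error $\operatorname{err}_{2,T}(h,\mathcal D)$ is $\Theta(T^{-3/2})$.
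3. For the PageRank filter $(1-\alpha\lambda)^{-1}$ with fixed $\alpha\in(0,1)$, it is $T^{-T/2}e^{O(T)}$.
4. For the heat filter $e^{\alpha\lambda}$ with fixed $\alpha>0$, it is $T^{-3T/2}e^{O(T)}$.

## 6 Depth on Lipschitz Graphons

### 6.1 Negative Results

**Theorem 4.** For all $k\ge2$ and $T\ge1$,
$$\operatorname{err}_{k,T}(\mathcal H^s,\mathcal S)\ge c\,R_k(T)^{-3s}.$$

Adaptive polynomials cannot match this bound. A *Krylov method with $T$ steps* is any rule whose output lies in $\operatorname{span}\{X,LX,\dots,L^TX\}$. Its coefficients may depend arbitrarily on the input.

**Proposition 3.** Over $h\in\mathcal H^s$ and inputs in $\mathcal S$, every Krylov method with $T$ steps has worst-case error at least $cT^{-5s/2}$. If its coefficients depend only on $h$, the error is at least $cT^{-s}$.

### 6.2 Approximation by IGN-small

**Theorem 5.** For $T\ge2$,
$$\operatorname{err}_{2,T}(\mathcal H^s,\mathcal S)\le C\Big(\frac{\log^2T}{T^3}\Big)^s.$$

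To get past the Krylov barrier, we close the Krylov spaces under multiplication. Let $\mathcal A_0$ consist of the polynomial expressions in $X$. Let $\mathcal A_{t+1}$ consist of the polynomial expressions in all $f$ and $Lf$ with $f\in\mathcal A_t$.

For a given input, let $H_t$ be the $L_2$ closure of the resulting functions, and let $\Pi_t$ be the orthogonal projection onto $H_t$. The quantity
$$b_t=\|(I-\Pi_t)L\Pi_t\|$$
measures how far colour refinement is from being stable after $t$ rounds.

**Proposition 4 (Near-stability of colour refinement).** For every input in $\mathcal S$ and every $m\ge24$, at least half of the indices $t\in\{1,\dots,m\}$ satisfy $b_t\le C(\log m/m)^2$.

The two factors $\log m/m$ have different sources. A girth argument shows that in most rounds, newly available Lipschitz features vary little within the old colour classes. An entropy argument shows that they vary appreciably only on a small set. Appendix C gives the details.

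Higher order changes the dependence on depth from polynomial to exponential.

**Corollary 2.** Fix $k\ge3$ and $\mathcal C\in\{\mathcal D,\mathcal S\}$. As $\varepsilon\to0$, the least $T$ with $\operatorname{err}_{k,T}(\mathcal H^s,\mathcal C)\le\varepsilon$ satisfies
$$\frac{\log(1/\varepsilon)}{3s\log(k-1)}-O(1)\ \le\ T\ \le\ \frac{2\log(1/\varepsilon)}{3s\log(k-1)}+O(1).$$

## 7 Conclusion

We determined how much depth can be saved when IGNs approximate spectral filters. For Lipschitz filters and error $\varepsilon$, direct simulation of a polynomial uses depth of order $\varepsilon^{-1}$. The optimum at order 2 is $\varepsilon^{-2/3}$ on dense graphons, and $\varepsilon^{-1/3}$ up to logarithms on Lipschitz graphons. At higher orders it is $\log(1/\varepsilon)$.

Three questions remain: (1) whether the logarithms in Theorem 5 are needed, (2) what the exact constant in Corollary 2 is, and (3) what width and weight size these depths require. Our upper bounds control neither width nor weights.

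## References

- Althöfer, Das, Dobkin, Joseph, Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
- Böker, Levie, Huang, Villar, Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- Cai, Wang. Convergence of invariant graph networks. *ICML*, 2022.
- Geerts, Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- Geisler, Kosmala, Herbst, Günnemann. Spatio-spectral graph neural networks. *NeurIPS*, 2024.
- Grebík, Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.
- Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.
- Herbst, Jegelka. Higher-order graphon neural networks: approximation and cut distance. *ICLR*, 2025.
- Leshno, Lin, Pinkus, Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
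- Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- Maron, Ben-Hamu, Shamir, Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.
- Najafgholizadeh, Afsharchi. Approximation limits of spectral graph neural networks on periodic lattices. arXiv:2610.22713, 2026.
- Ravi. What sets the depth of a graph neural network on a power grid. arXiv:2612.00581, 2026.
- Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.*, 1992.
- Salem, Zygmund. On lacunary trigonometric series. *PNAS*, 1947.
- Susnjara, Perraudin, Kressner, Vandergheynst. Accelerated filtering on graphs using Lanczos method. Preprint, 2015.
- Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
- Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 1980.

## A Missing Proofs from Section 4

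### A.1 Proof of Proposition 1

We arrange that the input of $\sigma_t$ at $(u_1,\dots,u_k)$ continuously determines

- the kernels $L^j(u_a,u_b)$ for $a\ne b$ and $1\le j\le(k-1)^{t-1}$;
- the values $(L^jX)(u_a)$ for $0\le j\le R_k(t-1)$.

For $t=1$, replicate $W$, $d$ and $X$. Given the claim for $t$, let $\sigma_t$ retain these values and form the products
$$L^{j_1}(u_1,u_2)\cdots L^{j_\ell}(u_\ell,u_{\ell+1}),\qquad \ell\le k-1,$$
both with and without a final factor $(L^jX)(u_{\ell+1})$. The next linear layer integrates and replicates them. This gives kernel powers up to $(k-1)^t$, and signal powers up to $(k-1)^t+R_k(t-1)=R_k(t)$. ∎

### A.2 Proof of Proposition 2

By uniform approximation, we may assume that every $\sigma_t$ is polynomial.

A *diagram* is a multigraph with some labelled vertices and an exponent $n_a\ge0$ at each vertex. Its value is
$$\int\prod_{\text{edges }ab}K(u_a-u_b)\prod_aX(u_a)^{n_a},$$
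integrated over the unlabelled variables. A simple path is *free* if its interior vertices are unlabelled.

Restrict a tensor to the tuples with one exact pattern of equalities, and label the distinct variables. We claim that after $\Lambda^{(t)}$, and after $\sigma_t$, each such restriction is a linear combination of diagrams in which

1. free paths between two labels have length at most $(k-1)^{t-1}$;
2. free paths from a label to an unlabelled vertex have length at most $R_k(t-1)$.

The row integrals of $W$ are constant. So after $\Lambda^{(1)}$, only combinations of $1$, $K(u_a-u_b)$ and $X(u_a)$ occur, and the claim holds.

Multiplication glues diagrams along their labels. A free path in the product lies in one factor, so $\sigma_t$ preserves the claim.

In a basis operation, the integration variables are almost surely distinct from each other and from the output variables. Each output pattern therefore uses a single input pattern. The operation gives zero, or it removes some labels and adds isolated labelled vertices.

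A new free path between two labels contains at most $k-2$ formerly labelled vertices, so its length is at most $(k-1)^t$. A new free path from a label to an unlabelled vertex contains at most $k-1$ of them, so its length is at most $(k-1)^t+R_k(t-1)$. This proves the claim.

In an output diagram, every vertex connected to the single label lies within distance $R_k(T)$ of it. If one of these vertices has $n_a>0$, the diagram vanishes at remote points. Otherwise its value is constant, by translation invariance. ∎

### A.3 Proof of Theorem 1

Proposition 1 gives sufficiency. For necessity we use the following inputs, which reappear in Appendix C.

Let $|x|_\circ$ be the distance from $x$ to $\mathbb Z$. Put $a=\min(1,A_1,A_3)$, and for $0<r\le1/64$ set
$$K(x)=a\Big(r-\big||x|_\circ-\tfrac14-r\big|\Big)_+,\qquad X(u)=a\big(\tfrac1{32}-|u|_\circ\big)_+.\tag{1}$$
With $W(u,v)=\frac12+K(u-v)$, this input lies in $\mathcal S$ and has degree $d=\frac12+2ar^2$.

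Let $\rho(u)\in[0,1/8]$ be the distance from $u$ to $\frac14\mathbb Z$. A step $x$ with $K(x)\ne0$ changes $\rho$ by less than $2r$. Hence
$$\rho(u)\ge\tfrac1{32}+2rR_k(T)\quad\Longrightarrow\quad u\text{ is remote}.\tag{2}$$

Let $n=\deg h>R_k(T)$ and $r=1/(64n)$. Up to an additive constant, $L^jX$ equals the convolution $d^{-j}K^{*j}*X$. This convolution vanishes where $\rho\ge\frac1{32}+2jr$.

Where $\rho>1/16$, all convolutions with $j\le n$ vanish. At $u=n/4+x$ with $x$ slightly below $1/16$, those with $j<n$ vanish and the one with $j=n$ is positive. Both sets of points are remote and have positive measure. So $h(L)X$ has positive $L_2$ distance from the constants on the remote set, and Proposition 2 applies. ∎

## B Missing Proofs from Section 5

### B.1 Proof of Theorem 2

Put $N=T+2$, $\tau=1/(5\sqrt N)$ and $E=E_T(h;\tau)$. We may assume $E>0$.

**First step: a hard spectrum.** By (F1), the error $h-p^*$ of the best polynomial alternates between $\pm E$ at points $\lambda_0<\dots<\lambda_{T+1}$ of $[-\tau,\tau]$. Let $\mu$ be the probability measure on these points with weights proportional to $\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$.

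Divided differences of order $T+1$ annihilate polynomials of degree at most $T$. Thus $h-p^*$ is orthogonal to those polynomials in $L_2(\mu)$, and it has norm $E$.

Let $J$ be the matrix of multiplication by $\lambda$ in the orthonormal polynomial basis of $L_2(\mu)$. It is symmetric and tridiagonal. Its diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j$ have absolute value at most $\tau$, and
$$|h(J)_{T+1,0}|=E.$$

**Second step: a bounded kernel.** For $u,v\in\{\pm1\}^{\{0,\dots,T+1\}}$, define
$$P(u,v)=\tfrac15\operatorname{Im}\prod_{j=0}^{T+1}(1+5i\alpha_ju_jv_j),\qquad Q(u,v)=\tfrac15\operatorname{Im}\prod_{j=0}^{T}(1+5i\beta_ju_jv_{j+1}).$$
Both have absolute value at most $\frac15(1+1/N)^{N/2}\le\sqrt e/5<1/3$. Therefore
$$V(u,v)=\tfrac12\big(1+P(u,v)+Q(u,v)+Q(v,u)\big)$$
is symmetric, with values in $[0,1]$.

Within each product, a coordinate of $v$ occurs in at most one factor. Averaging over uniform bits gives three properties:

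- $\mathbb E_vV(u,v)=1/2$.
- $\mathbb E_v[2V(u,v)v_j]=\sum_lJ_{lj}u_l$.
- The average of $V(u,v)$ over $v_t,v_{t+1},\dots$ depends on $u$ only through $u_0,\dots,u_t$.

**Third step: removing the weights.** A $2$-IGN can apply nonlinear functions to edge weights, so we make the weights binary. Give each node an additional uniform coordinate on the circle, and set
$$W\big((u,x),(v,y)\big)=\mathbf 1\Big[\,|x-y|_\circ>\tfrac12\big(1-V(u,v)\big)\Big],\qquad X(u,x)=u_0.$$
We identify this node space with $[0,1)$, cut into $2^N$ equal intervals.

The diagonal of $W$ is zero, and its integral over $y$ is $V(u,v)$. So the degree is $1/2$, and $L$ acts on the coordinate functions as $J$. Hence
$$h(L)X=\sum_jh(J)_{j0}\,u_j.$$

**Fourth step: what the network sees.** We claim that after $\Lambda^{(t)}$, and hence after $\sigma_t$:

- node features and diagonal features depend only on $u_{<t}$;
- off-diagonal features depend only on $u_{<t}$, $v_{<t}$ and the value of $W$.

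This holds for $t=1$, because the degree is constant. Since $W$ is binary, an off-diagonal feature has the form $f_0(u_{<t},v_{<t})+Wf_1(u_{<t},v_{<t})$. Integrating over $y$ replaces $W$ by $V$. By the third property above, the row average depends only on $u_{<t+1}$, and column averages behave likewise. The other operations copy entries or produce global constants. This proves the claim.

The output thus depends only on $u_0,\dots,u_T$, so it is orthogonal to $u_{T+1}$. Its error is at least $|h(J)_{T+1,0}|=E$. ∎

The vectors $X,\dots,L^TX$ are also orthogonal to $u_{T+1}$. This gives the dense Krylov lower bound in Table 1.

### B.2 Proof of Theorem 3

The following lemma turns a choice that depends on the input into a continuous one.

**Lemma 1 (Gluing).** Let $Z$ be a compact metric space, let $\Theta:Z\to\mathbb R^{\mathbb N}$ be continuous, and let $\mathcal V$ be a vector space. Let $e(z,f)$ be continuous in $z\in Z$ and convex in $f\in\mathcal V$. Suppose each fibre of $\Theta$ admits one $f$ with $e(\cdot,f)<\varepsilon$ on that fibre.

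Then there are finitely many $f_i$, and continuous functions $w_i$ of finitely many coordinates, such that
$$e\Big(z,\sum_iw_i(\Theta(z))f_i\Big)<\varepsilon\qquad\text{for all }z\in Z.$$

*Proof.* For each $z$, choose $f_z$ for its fibre. The compact set $\Theta(\{e(\cdot,f_z)\ge\varepsilon\})$ misses $\Theta(z)$. In the product topology, some continuous $w_z\ge0$ of finitely many coordinates vanishes on this set and is positive at $\Theta(z)$. Finitely many of the sets $\{w_z\circ\Theta>0\}$ cover $Z$. Normalize their weights to sum to one on $\Theta(Z)$, and use convexity. ∎

*Proof of Theorem 3.* Put $\gamma=(2c_{\min}m)^{-m/2}$. Let $Z$ be the set of measures $\mu$ on $[-1,1]$, of mass at most 1, for which some monic polynomial $\chi$ of degree $m$ with all roots in $[-1,1]$ has $\|\chi\|_{L_2(\mu)}\le\gamma$. This set is weakly compact.

We first show that $Z$ contains the spectral measure $\mu$ of $X$ under $L$. This is clear if $\mu$ has at most $m$ support points. Otherwise, orthonormalize $X,\dots,L^mX$, and let $\beta_0,\dots,\beta_{m-1}$ be the off-diagonal entries of $L$ in this basis. Then
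$$2\sum_j\beta_j^2\le\iint L(u,v)^2\,du\,dv\le\frac1{c_{\min}}\iint\frac{W(u,v)}{d(u)}\,du\,dv=\frac1{c_{\min}}.$$
The monic orthogonal polynomial of degree $m$ has norm $\|X\|\prod_j\beta_j$. By the AM–GM inequality, this is at most $\gamma$.

Now fix any $\mu\in Z$. There are $m$ distinct nodes in $[-1,1]$ and a measure $\nu$ on them such that

- $\nu$ has the same moments as $\mu$ up to degree $2m-1$;
- the monic polynomial $\chi$ vanishing at the nodes has $\|\chi\|_{L_2(\mu)}\le\gamma$.

If $\mu$ has more than $m$ support points, this is (F2). Otherwise take $\nu=\mu$ and add nodes as needed.

Let $p$ and $q$, of degree below $m$, interpolate $h$ and $g$ at the nodes. For any $\mu'\in Z$ with the same moments as $\mu$ up to degree $2m$,
$$\|g-q\|_{L_2(\mu')}\le\gamma\,\frac{\|g^{(m)}\|_\infty}{m!},\qquad\|q-p\|_{L_2(\mu')}=\|q-p\|_{L_2(\nu)}\le\|g-h\|_\infty.$$
So $\|h-p\|_{L_2(\mu')}$ is at most the bound in the theorem.

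Apply Lemma 1, with $\Theta$ listing these moments. Up to an arbitrarily small loss, the coefficients of $p$ can be chosen as continuous functions of the moments.

The network computes $X,\dots,L^mX$ by Proposition 1. One further layer multiplies these in pairs and averages, which gives the moments. A second forms $p(L)X$. ∎

### B.3 Proof of Corollary 1

**Lemma 2 (Smoothing).** For $h\in\mathcal H^s$ and $B\ge1$, there is a real function $g(\lambda)=\int_{-B}^{B}G(\xi)e^{i\xi\lambda}d\xi$ with $|G|\le C$ and $\|h-g\|_\infty\le CB^{-s}$.

*Proof.* Multiply $h$ by a fixed smooth cutoff equal to 1 on $[-1,1]$. Convolve the result with $B\kappa(B\,\cdot)$, where the Fourier transform of $\kappa$ is smooth, even, supported in $[-1,1]$, and equal to 1 near zero. The kernel $\kappa$ has integral one and vanishing higher moments, so Taylor's formula gives the error bound. The cut-off function has bounded $L_1$ norm, which bounds $G$. ∎

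Take $B=m\sqrt{2c_{\min}m}/(2e)$ with $m$ large. Since $\|g^{(m)}\|_\infty\le CB^{m+1}$ and $m!\ge(m/e)^m$, Theorem 3 gives error at most $CB^{-s}+CB2^{-m}$. Therefore
$$\operatorname{err}_{k,T+2}(\mathcal H^s,\mathcal D)\le C\,R_k(T)^{-3s/2}.\tag{3}$$

For $\tau\le1$ and $\omega=\pi(T+1)/\tau$, the filter $\omega^{-s}\cos(\omega\lambda)$ lies in $\mathcal H^s$ and alternates at $T+2$ points of $[0,\tau]$. Hence
$$\sup_{h\in\mathcal H^s}E_T(h;\tau)\ge\Big(\frac{\tau}{\pi(T+1)}\Big)^s.\tag{4}$$

Part 1 follows from (3), (4) and Theorem 2. Part 2 uses Bernstein's bound for $|\lambda|$ in (F1) in place of (4). For parts 3 and 4, apply Theorem 3 with $g=h$, and Theorem 2 with the derivative bound in (F1). Uniformly on $[-1,1]$, the quantity $h^{(m)}/m!$ is $e^{O(m)}$ for PageRank and $m^{-m}e^{O(m)}$ for the heat filter. ∎

## C Missing Proofs from Section 6

### C.1 Proof of Theorem 4 and Corollary 2

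Use the input (1). The operator $L$ is diagonal in the Fourier basis. Its eigenvalues are $\lambda_0=1$ and
$$\lambda_j=\frac{2ar^2}{d}\cos\Big(\frac{\pi j}2+2\pi jr\Big)\Big(\frac{\sin\pi jr}{\pi jr}\Big)^2,\qquad j\ne0.$$
Let $r\to0$ with $j$ fixed. For even $j$, we have $|\lambda_j|/r^3\to\infty$. For odd $j$, we have $\lambda_j/r^3\to-8\pi aj\sin(\pi j/2)$. This limit lies in $(-16\pi a,0)$ only for $j=\pm1$.

Fix $\varphi\in\mathcal H^s$, supported in that interval, with $\varphi(-8\pi a)>0$. The filter $h_r(\lambda)=r^{3s}\varphi(\lambda/r^3)$ lies in $\mathcal H^s$. Dominated convergence in the Fourier basis gives
$$r^{-3s}h_r(L)X\ \longrightarrow\ 2\varphi(-8\pi a)\widehat X(1)\cos(2\pi u)\quad\text{in }L_2,$$
and $\widehat X(1)>0$.

The limit is not constant on $U=\{\rho>1/16\}$. So there is $r_0\le1/64$ such that, for $r\le r_0$, the function $h_r(L)X$ has $L_2(U)$ distance at least $cr^{3s}$ from the constants. Take $r=r_0/R_k(T)$. By (2) and Proposition 2, every network output is constant on $U$. This proves Theorem 4.

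Corollary 2 follows from Theorem 4 and (3), since $(k-1)^T\le R_k(T)\le2(k-1)^T$ for $k\ge3$. ∎

### C.2 Proof of Proposition 3

Let $\phi_j(u)=\sqrt2\cos(2\pi ju)$ and $N=4T+3$. With the signs $\epsilon_j$ of (F3), set
$$W(u,v)=\frac12+\frac b2\sum_{j=1}^{N-1}\epsilon_j\big(\phi_j(u)\phi_{j+1}(v)+\phi_{j+1}(u)\phi_j(v)\big).$$
Expand the cosines into exponentials. By (F3), $|W-\frac12|\le Cb\sqrt N$, and the Lipschitz constant of $W$ is at most $CbN^{3/2}$. For a small constant $c_0$, the choices $b=c_0N^{-3/2}$ and $X=c_0\phi_1$ give an input in $\mathcal S$ with degree $1/2$.

After changing the signs of basis vectors, $L$ acts on $\phi_1,\dots,\phi_N$ as a path with edge weights $b$. The spectral measure of $\phi_1$ therefore has atoms and masses
$$2b\cos\frac{\pi j}{N+1}\qquad\text{and}\qquad\frac2{N+1}\sin^2\frac{\pi j}{N+1}.$$
The $2T+3$ atoms with $T+1\le j\le3T+3$ have mass at least $1/(N+1)$ and spacing at least $cb/N$. Using disjoint bumps, choose $h\in\mathcal H^s$ with alternating values $\pm c(b/N)^s$ on them.

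A polynomial of degree at most $T$ has the strict sign of $h$ at both ends of at most $T$ of the $2T+2$ consecutive pairs. It therefore misses the sign at no fewer than $(T+2)/2$ atoms. Its error is at least $c(b/N)^s\ge cT^{-5s/2}$.

For fixed coefficients, take $W=\frac12+\frac\lambda2\phi_1(u)\phi_1(v)$ with $|\lambda|\le c_0$, and the same $X$. Then $LX=\lambda X$, so the worst-case error is at least $c_0E_T(h;c_0)$. Now apply (4). ∎

Jackson's bound in (F1) gives the matching upper bound for fixed polynomials in Table 1.

### C.3 Proof of Proposition 4

**Notation.** Fix an input in $\mathcal S$. The kernel $L$ is $M$-Lipschitz in each variable, with $M=M(A_1,c_{\min})$. Hence $Ly$ is $M\|y\|_1$-Lipschitz.

Each $\mathcal A_t$ is spanned by countably many monomials, which evaluate to continuous functions. Let $\mathcal F_t$ be the $\sigma$-algebra they generate. By the monotone class theorem, $H_t=L_2(\mathcal F_t)$, so $\Pi_t$ is a conditional expectation.

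Write $u\sim_tu'$ if all functions in $\mathcal A_t$ agree at $u$ and $u'$. Call a function *$t$-visible* if it is constant on these classes. For $y\in H_t$, the function $Ly$ is a uniform limit of functions in $\mathcal A_{t+1}$. It is therefore $(t+1)$-visible and lies in $H_{t+1}$.

A *$t$-pair* $(u,u')$ consists of two uniform points that are independent draws from the same conditional law given $\mathcal F_t$. That law is almost surely carried by one class, so $u\sim_tu'$ almost surely. For $f\perp H_t$,
$$\mathbb E|f(u)-f(u')|^2=2\|f\|^2,\qquad\|f\|_1\le\mathbb E|f(u)-f(u')|.\tag{5}$$

**Proof strategy.** Lemma 3 bounds the size of new variations, by the girth argument used for greedy spanners (Althöfer et al., 1993). Lemma 4 bounds their probability, by an entropy increment as in Tao (2006). We then apply both to the singular vectors that define $b_t$.

**Lemma 3.** Let $n\ge2$, and let $f_1,\dots,f_n$ be 1-Lipschitz on $[0,1]$. Suppose there are pairs $(u_i,u_i')$ such that $|f_i(u_i)-f_i(u_i')|>\delta$, and $f_i(u_j)=f_i(u_j')$ for all $j>i$. Then $\delta<2\log_2n/\lfloor n/2\rfloor$.

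*Proof.* Cut $[0,1]$ into $q=\lfloor n/2\rfloor$ equal cells. For each $i$, join the cells of $u_i$ and $u_i'$ by an edge. By (F4), this multigraph has a cycle of length $\ell\le2\log_2n$.

Let $i$ be the least index on the cycle, and travel from $u_i$ to $u_i'$ around the rest of it. The function $f_i$ is unchanged along each edge, and changes by at most $1/q$ within each of the $\ell$ cells. Thus $\delta<\ell/q$. ∎

Next, cut $[0,1]$ into cells of length $\theta=m^{-3}$. Let $\eta_t$ be the conditional entropy, given $\mathcal F_t$, of the cell containing a uniform point. The sequence $\eta_t$ is nonincreasing and lies in $[0,3\log m]$.

**Lemma 4.** Let $t<t'$, and let $f$ be 1-Lipschitz and $t'$-visible. For a $t$-pair,
$$\mathbb P\big(|f(u)-f(u')|>\theta\big)\le2(\eta_t-\eta_{t'}).$$

*Proof.* Let $P_t(u)$ be the conditional distribution of the cell given $\mathcal F_t$. Suppose $P_{t'}(u)$ and $P_{t'}(u')$ charge a common cell. Almost surely, that cell contains points $v\sim_{t'}u$ and $v'\sim_{t'}u'$, so $|f(u)-f(u')|\le\theta$.

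On the event in the lemma, the two distributions therefore have disjoint supports. Their square roots are then at squared Euclidean distance 2. Since $P_t(u)=P_t(u')$, the triangle inequality and (F5) give
$$2\,\mathbb P\big(|f(u)-f(u')|>\theta\big)\le4\,\mathbb E\big|\sqrt{P_{t'}}-\sqrt{P_t}\big|^2\le4\,\mathbb E\,\mathrm{KL}(P_{t'}\|P_t)=4(\eta_t-\eta_{t'}).\qquad∎$$

*Proof of Proposition 4.* Put $\delta=C_0\log m/m$, with $C_0$ a large absolute constant. Call $t\in\{1,\dots,m\}$ *good* if

- (a) every 1-Lipschitz, $(t+2)$-visible function varies by at most $\delta$ on each $\sim_{t-1}$ class;
- (b) $\eta_{t-1}-\eta_{t+2}\le\delta$.

If more than $m/4$ indices failed (a), more than $m/12$ of them would be congruent modulo 3. Their witnesses, in increasing order of $t$, would satisfy the hypotheses of Lemma 3. This is impossible for large $C_0$.

The differences in (b) sum to at most $9\log m$, so at most $m/4$ indices fail (b). Hence at least $m/2$ indices are good.

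Fix a good $t$. We may assume $b_t\ge m^{-2}$. The operator $(I-\Pi_t)L\Pi_t$ is compact, so there are unit vectors $y\in H_t$ and $z\perp H_t$ with
$$(I-\Pi_t)Ly=b_tz,\qquad\Pi_tLz=b_ty.$$
The first equation shows that $z\in H_{t+1}$.

We first show that $z$ has small $L_1$ norm. For a $t$-pair, almost surely,
$$z(u)-z(u')=\frac{Ly(u)-Ly(u')}{b_t}.$$
The function $Ly/M$ is 1-Lipschitz and $(t+1)$-visible. By Lemma 4 and (b), $|z(u)-z(u')|$ exceeds $M\theta/b_t$ with probability at most $2\delta$. Using (5) and Cauchy–Schwarz,
$$\|z\|_1\le\frac{M\theta}{b_t}+2\sqrt\delta\le C\sqrt\delta.$$

Now consider $g=Lz$. It is $(t+2)$-visible and $M\|z\|_1$-Lipschitz. It is also orthogonal to $H_{t-1}$, because $LH_{t-1}\subset H_t$ and $z\perp H_t$. Apply (5) to a $(t-1)$-pair, and use (a), (b) and Lemma 4:
$$b_t^2\le\|g\|^2\le\tfrac12M^2\|z\|_1^2\,\big(\theta^2+2\delta\cdot\delta^2\big)\le C\delta^4.\qquad∎$$

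### C.4 Proof of Theorem 5

We may assume $T$ is large, since the zero network has error at most 1. Put $m=T-3$ and $L_t=\Pi_tL\Pi_t$, with $L_\infty=L$.

**First step: restriction to the colour classes.** Let $n=\lceil m/2\rceil$. By Proposition 4, there are indices $t_1<\dots<t_n\le m$ with $b_{t_j}\le\beta:=C(\log m/m)^2$.

Put $x_t(\xi)=e^{i\xi L_t}X$, which lies in $H_t$ for finite $t$. For $t<t'\le\infty$, Duhamel's formula and $LH_t\subset H_{t+1}$ give
$$x_{t'}(\xi)-x_t(\xi)=i\int_0^\xi e^{i(\xi-\zeta)L_{t'}}(I-\Pi_t)L\,x_t(\zeta)\,d\zeta.$$
The operator $(I-\Pi_t)L$ annihilates $H_{t-1}$. For $t=t_j$ with $j\ge2$, we may therefore replace $x_{t_j}$ in the integral by $x_{t_j}-x_{t_{j-1}}$. Induction on $j$ yields
$$\|x_{t'}(\xi)-x_{t_j}(\xi)\|\le\frac{(\beta|\xi|)^j}{j!}\qquad\text{for all }t'\ge t_j.$$

For $|\xi|\le B:=n/(2e\beta)$, it follows that $\|x_\infty(\xi)-x_m(\xi)\|\le2\cdot2^{-n}$. By Lemma 2,
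$$\|h(L)X-h(L_m)X\|\le CB^{-s}+CB2^{-n}\le\varepsilon:=C'\Big(\frac{\log^2m}{m^3}\Big)^s.\tag{6}$$

**Second step: one network for all inputs.** The class $\mathcal S$ is compact in the uniform norm, by the Arzelà–Ascoli theorem. Let $\Theta(W,X)$ list the integrals of all monomials of $\mathcal A_{m+1}$. This map is continuous. For each expression $f\in\mathcal A_m$, so is $e((W,X),f)=\|f-h(L)X\|$.

Suppose two inputs have the same value of $\Theta$. Then they give the same values of $\langle f,f'\rangle$ and $\langle f,Lf'\rangle$ for all $f,f'\in\mathcal A_m$. Matching expressions thus defines a unitary map between their spaces $H_m$. This map preserves $X$ and intertwines the two operators $L_m$. Consequently, $\|f-h(L_m)X\|$ is constant on each fibre of $\Theta$.

Since $\mathcal A_m$ is dense in $H_m$, some $f$ makes this constant smaller than $\varepsilon$. By (6), $e(\cdot,f)<2\varepsilon$ on the whole fibre. Lemma 1 now gives a finite mixture $\sum_iw_i(\Theta)f_i$ with error below $2\varepsilon$ on all of $\mathcal S$.

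A $2$-IGN computes any finite subset of $\mathcal A_t$ with $t+1$ hidden layers. Each layer forms the required polynomials and the products $L(u,v)f(v)$, and the next linear map integrates over $v$. So $m+2$ layers produce the required monomials of $\mathcal A_{m+1}$. One more layer averages them and forms the mixture. The total depth is $m+3=T$. ∎

## D Third-party Results

**(F1) Polynomial approximation.** For continuous $h$, the error of the best polynomial of degree at most $T$ on $[-\tau,\tau]$ alternates between $\pm E_T(h;\tau)$ at $T+2$ points (Chebyshev). For $h\in\mathcal H^s$, we have $E_T(h;1)\le CT^{-s}$ (Jackson). Bernstein proved that $E_T(|\lambda|;\tau)\ge c\tau/T$, and that for $h\in C^{T+1}$,
$$E_T(h;\tau)\ge\frac{2(\tau/2)^{T+1}}{(T+1)!}\min_{|\lambda|\le\tau}|h^{(T+1)}(\lambda)|.$$

**(F2) Gauss quadrature and interpolation.** Let $\mu$ be a finite measure on $[-1,1]$ with more than $m$ support points. Its monic orthogonal polynomial of degree $m$ has the least $L_2(\mu)$ norm among monic polynomials of that degree. It has $m$ distinct roots in $[-1,1]$, and these carry a positive measure with the same moments as $\mu$ up to degree $2m-1$.

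If $q$, of degree below $m$, interpolates $g\in C^m[-1,1]$ at $m$ distinct nodes with monic node polynomial $\chi$, then $|g-q|\le|\chi|\,\|g^{(m)}\|_\infty/m!$.

**(F3) Trigonometric polynomials.** There are signs $\epsilon_j$ with $|\sum_{j=1}^n\epsilon_je^{ijx}|\le C\sqrt n$ for all $n$ and $x$ (Rudin–Shapiro). A 1-periodic trigonometric polynomial $p$ of degree $N$ satisfies $\sup|p'|\le2\pi N\sup|p|$ (Bernstein).

**(F4) Moore bound.** A multigraph with $q$ vertices and at least $2q$ edges has a cycle of length at most $\max(2,2\log_2q)$. Loops and double edges count as cycles.

**(F5) Hellinger distance.** Probability vectors satisfy $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q)$, with natural logarithms.

**(F6) Universal approximation.** Networks with one hidden layer and a continuous nonpolynomial activation are uniformly dense in the continuous functions on any compact subset of $\mathbb R^q$ (Leshno et al., 1993).
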